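\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,enumerate,esint}

\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{proposition}{\textbf{Proposition}}[section]
\newtheorem{problem}{\textbf{Problem}}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Bl}{\mathrm{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
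\newcommand{\dv}{\operatorname{div}}

\title[Mean field games with control-affine dynamics and local couplings]{Approximation of deterministic mean field games with control-affine dynamics and local couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the approximation of deterministic mean field games with control-affine dynamics by entropy-regularized games with finitely many times and states. For non-local interactions, Gianatti and Silva proved that the discrete equilibria accumulate at Lagrangian equilibria. We extend their theorem to running costs that also contain an additive congestion term depending on the pointwise value of the density. This term is nondecreasing with growth of order $q-1$, where $q>1$. When it is present, we require an $L^q$ initial density and dynamics of class $C^1$ in the state. The non-local terms need be neither monotone nor potential, and the discrete density is not smoothed. Under relations between the discretization parameters of the same type as theirs, every accumulation point is an equilibrium. Here optimality is understood among the trajectories along which the maximal function of the congestion cost is integrable. Along convergent subsequences, the value functions converge in a weighted $L^1$ sense and, for strictly increasing congestion, the densities converge strongly in $L^q$. With or without congestion, we also remove the Lipschitz and differentiability assumptions on the costs, the compactness of the initial support and, for a variant of the scheme, the rank condition on the dynamics.
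\end{abstract}

\maketitle

{\small
\noindent{\bf AMS-Subject Classification:} 91A16, 49N80, 35Q89, 65M12, 49M25.\\[0.5ex]
\noindent{\bf Keywords:} Deterministic mean field games, control-affine dynamics, local couplings, Lagrangian equilibrium, finite mean field games, strong convergence.
}

\section{Introduction}

Mean Field Games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, model the equilibria of a continuum of identical agents who interact through their distribution. In the deterministic games studied here, an agent steers the system
\begin{equation}\label{dyn}
\dot\gamma(s)=A(s,\gamma(s))+B(s,\gamma(s))\alpha(s)
\end{equation}
in order to minimize
\begin{equation}\label{cost}
\int_0^T\Big[\ell(s,\alpha(s),\gamma(s),m(s))+f\big(s,\gamma(s),\rho(s,\gamma(s))\big)\Big]\dd s+g(\gamma(T),m(T)),
\end{equation}
where $m(s)$ is the distribution of the agents and $\rho(s,\cdot)$ is its density. Formally, an equilibrium solves
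$$
\begin{array}{ll}
-\partial_t v+H(t,x,\nabla v,m(t))=f(t,x,\rho(t,x)),\qquad& v(T,\cdot)=g(\cdot,m(T)),\\[4pt]
\partial_t m-\dv\big(\partial_\zeta H(t,x,\nabla v,m(t))\,m\big)=0,& m(0)=m_0,
\end{array}
$$
with $H(t,x,\zeta,\mu)=\sup_a\{-\langle\zeta,A(t,x)+B(t,x)a\rangle-\ell(t,a,x,\mu)\}$. The couplings $\ell$ and $g$ are {\it non-local}, in the sense that they are continuous for the Wasserstein distance. The coupling $f$ is {\it local} and models congestion.

When $f\equiv0$, equilibria can be described as probability measures concentrated on optimal trajectories, called {\it Lagrangian equilibria} (see e.g.\ \cite{CC,GS}). For local couplings, weak solutions were obtained by convex duality in \cite{CG} for coercive Hamiltonians and in \cite{GPM} for agents who control their acceleration; see also the recent work \cite{GU}. The congestion cost is then defined only almost everywhere, so its integral along a curve requires some care. The remedy used in \cite{CMS,BCS}, which is due to Ambrosio and Figalli \cite{AF}, is to choose a precise representative of this cost and to admit only those curves along which its maximal function is integrable.

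The convergence analysis of schemes for first order MFGs has mostly dealt with non-local couplings. Semi-Lagrangian and Lagrange--Galerkin schemes are studied in \cite{CS,CSZ}, and a particle method, with error estimates under displacement monotonicity, in \cite{MO}. Hadikhanloo and Silva \cite{HS} approximate Lagrangian equilibria by equilibria of the finite MFGs of \cite{GMS}. Gianatti and Silva \cite[Theorem 5.1]{GS} prove the convergence of this approach for the dynamics \eqref{dyn}. They assume that $f\equiv0$, that the costs are Lipschitz in the state and differentiable in the control, that $m_0$ has compact support, and that a fixed set of rows of $B$ forms an invertible matrix everywhere. Their result was extended in \cite{GSZ} to locally Lipschitz costs with polynomial growth, when $B$ does not depend on the state. The recent paper \cite{GMiS} treats state constraints and merely continuous costs for agents who control their velocity. The couplings in \cite{HS,GS,GSZ,GMiS} are all non-local. For local couplings, finite difference schemes converge to weak solutions in the second order case \cite{AP}. The closest first order result that we know of is due to Sarrazin \cite{Sa}. It concerns a particle approximation of potential games with controlled velocity, in which the congestion energy is replaced by a Moreau envelope.

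In this work, we show that the scheme of \cite{GS} still converges when the local term is added to it in the most direct way: an agent at a node $x$ pays $f(t_k,x,M_k(x)/\Delta x^d)$ per unit of time, where $M_k(x)$ is the mass at that node. We assume that $f$ is nondecreasing with growth of order $q-1$ in the density, that $m_0$ has an $L^q$ density, and that $A$ and $B$ are $C^1$ in the state. As in \cite{GS}, the ratio $\Delta x/\Delta t$ and the total entropy penalty must tend to zero. Our main result, Theorem~\ref{main}, states that the discrete equilibria are relatively compact and that their accumulation points are Lagrangian equilibria, in a sense modeled on \cite{AF,CMS}. Along convergent subsequences, the congestion costs converge strongly on bounded sets, the value functions converge in $L^1$ with respect to the distribution of the agents, and the densities converge strongly in $L^q$ if $f$ is strictly increasing. We assume no controllability, and no monotonicity or potential structure for $\ell$ and $g$. To the best of our knowledge, this is the first convergence theorem for deterministic MFGs with local couplings and general control-affine dynamics.

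The case $f\equiv0$ of Theorem~\ref{main} needs none of these three additional assumptions and contains \cite[Theorem 5.1]{GS} (see Remark~\ref{compare}). In both cases, $\ell$ and $g$ are only required to be continuous, with polynomial growth and with $\ell$ convex and coercive in the control, and $m_0$ only needs a finite moment. A variant of the scheme converges without any rank condition on $B$. For compactly supported $m_0$, Theorem~\ref{partial} also allows the congestion to depend on the density of a part of the state, such as the position of agents who control their acceleration. We do not obtain rates of convergence.

The main difficulty is that a local coupling detects oscillations of the density at the scale of the grid. The a priori estimates give only weak compactness of the congestion costs, and no modulus of continuity for the value functions. To pass to the limit in the cost of a deviation, we therefore need the density of the deviating agents to converge {\it strongly}. We prove this for open-loop deviations, by showing that the column sums of the transition matrix reproduce the Jacobian of the flow. This consistency property fails at some nodes, but it holds in $L^1$ (Lemma~\ref{columns}). We also show that countably many open-loop controls determine the value function almost everywhere (Lemma~\ref{value}). The classical monotonicity argument of Minty and of Leray and Lions \cite{LeL} then identifies the limit of the congestion costs.

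The paper has the following structure. Section~\ref{s2} contains the assumptions, the notion of equilibrium, and existence and uniqueness statements. Section~\ref{s3} is devoted to the control problem of one agent, and Section~\ref{s4} to the finite game. The main theorem is stated and proved in Section~\ref{s5}. Section~\ref{s6} treats partial congestion and gives two examples. Two technical lemmas and the uniqueness result are proved in the appendices.

\section{Preliminaries}\label{s2}

We write $|\cdot|$ for the maximum norm, $\Bl(x,L)$ for its closed balls, and $\Bl_L=\Bl(0,L)$. Given $T>0$, we set $Q=(0,T)\times\RR^d$ and $Q_L=(0,T)\times\Bl_L$. Membership and convergence in $L^s_\loc$ refer to all the sets $Q_L$, or to all the sets $\Bl_L$. Averages are denoted by $\fint$ and push-forwards by $\sharp$. For a Polish space $X$, $\PP(X)$ is the set of Borel probability measures. The subset $\PP_1(X)$ of those with a finite first moment carries the Monge--Kantorovich distance $d_1$. The space $\Gamma=C([0,T];\RR^d)$ has the supremum norm, and $e_t(\gamma)=\gamma(t)$. If $\xi\in\PP_1(\Gamma)$, then $t\mapsto e_t\sharp\xi$ is $d_1$-continuous by dominated convergence. The letter $C$ stands for constants that do not depend on the discretization.

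\subsection{Assumptions and Lagrangian MFG equilibria}

Fix $d,r\geq1$, $p,q\in(1,\infty)$, and $R\in(0,\infty]$. Set $q'=q/(q-1)$ and
$$
\U=\{\alpha\in L^p([0,T];\RR^r)\;|\;|\alpha|\leq R\text{ a.e.}\}.
$$
Thus the controls are unconstrained when $R=\infty$. Our assumptions are the following.

\begin{itemize}
\item[{\bf(H1)}] The functions $\ell\colon[0,T]\times\RR^r\times\RR^d\times\PP_1(\RR^d)\to\RR$ and $g\colon\RR^d\times\PP_1(\RR^d)\to\RR$ are continuous, $\ell$ is convex in the control, and, for some $\underline\ell,C_0>0$,
\begin{gather*}
\underline\ell|a|^p-C_0\leq\ell(t,a,x,\mu)\leq C_0(1+|a|^p+|x|^p),\\
-C_0\leq g(x,\mu)\leq C_0(1+|x|^p).
\end{gather*}
\item[{\bf(H2)}] The functions $A\colon[0,T]\times\RR^d\to\RR^d$ and $B\colon[0,T]\times\RR^d\to\RR^{d\times r}$ are continuous and Lipschitz in $x$ uniformly in $t$, and $B$ is bounded.
\item[{\bf(H3)}] The measure $m_0\in\PP(\RR^d)$ has a finite moment of order $p$.
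\item[{\bf(H4)}] One of the following two cases holds.
\begin{itemize}
\item[{\bf(N)}] $f\equiv0$.
\item[{\bf(L)}] The function $f\colon[0,T]\times\RR^d\times[0,\infty)\to[0,\infty)$ is continuous, nondecreasing in its last variable, and, for some $\underline f>0$,
$$
\underline f\rho^{q-1}-C_0\leq f(t,x,\rho)\leq C_0(1+\rho^{q-1}).
$$
Moreover, $m_0$ has a density $\rho_0\in L^q(\RR^d)$, and $D_xA$ and $D_xB$ exist and are continuous on $[0,T]\times\RR^d$.
\end{itemize}
\end{itemize}

Adding constants to $\ell$ and $g$ changes neither the continuous nor the discrete equilibria, and it shifts the continuous and discrete values by the same amount at the grid times. Hence we assume that $\ell\geq\underline\ell|a|^p$ and $g\geq0$.

For $\alpha\in\U$, let $\gamma^{t,x,\alpha}\in\Gamma$ be equal to $x$ on $[0,t]$ and solve \eqref{dyn} on $[t,T]$. Given $m\in C([0,T];\PP_1(\RR^d))$, the non-local part of the cost of $\gamma\in\Gamma$ is
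\begin{equation}\label{defJ}
\J_t[m](\gamma)=\inf_\alpha\int_t^T\ell(s,\alpha(s),\gamma(s),m(s))\dd s+g(\gamma(T),m(T)).
\end{equation}
The infimum is over the $\alpha\in\U$ such that \eqref{dyn} holds on $[t,T]$, with $\inf\emptyset=+\infty$. By Lemma~\ref{lsc} below, $\J_t[m]$ is lower semicontinuous and the infimum is attained when it is finite.

Let $h\in L^{q'}_\loc(Q)$ be nonnegative and Borel. We define $\hat h(s,z)$ as the number $c$ such that $\fint_{\Bl(z,\delta)}|h(s,y)-c|\dd y\to0$ as $\delta\downarrow0$, and as $+\infty$ if there is no such number. We also set
$$
h^{\max}(s,z)=\sup_{0<\delta\leq1}\fint_{\Bl(z,\delta)}h(s,y)\dd y.
$$
Both functions are Borel, and $\hat h=h$ a.e. Adapting \cite{AF,CMS}, we define the total cost and the value function by
\begin{gather*}
\CC_t[m,h](\gamma)=
\begin{cases}
\J_t[m](\gamma)+\int_t^T\hat h(s,\gamma(s))\dd s&\text{if }\int_t^Th^{\max}(s,\gamma(s))\dd s<\infty,\\
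+\infty&\text{otherwise,}
\end{cases}\\
v[m,h](t,x)=\inf\{\CC_t[m,h](\gamma)\;|\;\gamma\in\Gamma,\ \gamma(t)=x\}.
\end{gather*}
Neither of them changes if $h$ is modified on a negligible subset of $Q$.

\begin{problem}\label{mfg}
Find $\xi^*\in\PP_1(\Gamma)$ such that $m^*(t):=e_t\sharp\xi^*$ satisfies $m^*(0)=m_0$ and the following hold.
\begin{enumerate}[{\rm(i)}]
\item In case {\bf(L)}, there is $\rho^*\in L^q(Q)$ such that $m^*(t)$ has density $\rho^*(t,\cdot)$ for a.e.\ $t$. We then set $h^*(t,x)=f(t,x,\rho^*(t,x))$. In case {\bf(N)}, we set $h^*=0$.
\item For $\xi^*$-a.e.\ $\gamma$, we have $\CC_0[m^*,h^*](\gamma)=v^*(0,\gamma(0))<\infty$, where $v^*=v[m^*,h^*]$.
\end{enumerate}
\end{problem}

A solution is called a {\it Lagrangian MFG equilibrium}.

\begin{remark}
If $h^*$ is continuous on $[0,T]\times\RR^d$, then $\hat h^*=h^*$ and no curve is excluded by the maximal function. Condition {\rm(ii)} is then plain optimality for \eqref{cost}. In particular, in case {\bf(N)} with $R=\infty$, Problem~\ref{mfg} is the equilibrium problem of \cite{GS}. In general, the excluded curves are negligible for every population whose density belongs to $L^q(Q)$, by Lemma~\ref{value}{\rm(ii)}.
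\end{remark}

\begin{theorem}
Under {\bf(H1)}--{\bf(H4)}, Problem~\ref{mfg} has a solution.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{main}{\rm(i)} with the control sets {\bf(S2)} defined below.
\end{proof}

For uniqueness we add the monotonicity condition of \cite{LL}.

\begin{itemize}
\item[{\bf(H5)}] Case {\bf(L)} holds and $f$ is strictly increasing in its last variable. Moreover, $\ell(t,a,x,\mu)=\ell_0(t,a,x)+F(t,x,\mu)$, where $F$ is continuous and $|F|\leq C_0(1+|x|^p)$. Finally, for $\Psi=g$ and for $\Psi=F(t,\cdot,\cdot)$, $t\in[0,T]$,
$$
\int_{\RR^d}\big(\Psi(x,\mu_1)-\Psi(x,\mu_2)\big)\dd(\mu_1-\mu_2)(x)\geq0
$$
whenever $\mu_1$ and $\mu_2$ have finite moments of order $p$.
\end{itemize}

\begin{theorem}\label{unique}
Under {\bf(H1)}--{\bf(H5)}, all solutions to Problem~\ref{mfg} have the same $m^*$, $\rho^*$, and $v^*$.
\end{theorem}

The proof is given in Appendix II.

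\section{Approximation of the value function of a typical agent}\label{s3}

\subsection{Reduction to countably many open-loop controls}

Fix $m\in C([0,T];\PP_1(\RR^d))$ and a nonnegative $h\in L^{q'}_\loc(Q)$, and omit them from the notation. For $\alpha\in\U$ and $\gamma=\gamma^{t,x,\alpha}$, set
\begin{gather*}
J_\alpha(t,x)=\int_t^T\ell(s,\alpha(s),\gamma(s),m(s))\dd s+g(\gamma(T),m(T)),\\
\T_\alpha\phi(t,x)=\int_t^T\phi(s,\gamma(s))\dd s.
\end{gather*}
The function $J_\alpha$ is continuous. By Gr\"onwall's lemma, $x\mapsto\gamma^{t,x,\alpha}(s)$ is a bijection of $\RR^d$ which, together with its inverse, is Lipschitz with constant $\kappa_\alpha=\exp(C(1+\|\alpha\|_{L^1}))$. Hence
\begin{equation}\label{change}
\int_{\RR^d}\psi(\gamma^{t,x,\alpha}(s))\dd x\leq\kappa_\alpha^d\int_{\RR^d}\psi(z)\dd z\quad\text{for all Borel }\psi\geq0.
\end{equation}
In particular, $\T_\alpha\hat h(t,\cdot)=\T_\alpha h(t,\cdot)$ a.e. Fix a countable dense subset $\D$ of $\U$ that contains $0$ and consists of continuous controls with $\|\alpha\|_\infty<R$. Define the Borel function
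$$
w=\inf_{\alpha\in\D}\big(J_\alpha+\T_\alpha\hat h\big).
$$

\begin{lemma}\label{value}
The following hold.
\begin{enumerate}[{\rm(i)}]
\item For every $t$, we have $v(t,\cdot)=w(t,\cdot)$ a.e. If $h=0$, equality holds everywhere.
\item Suppose that $h\leq c+h_1$, with $c$ constant and $0\leq h_1\in L^{q'}(Q)$. Let $\xi\in\PP(\Gamma)$ be such that $e_s\sharp\xi$ has density $\rho(s,\cdot)$ for a.e.\ $s$, with $\rho\in L^q(Q)$. Then $\hat h$ and $h^{\max}$ are integrable along $\xi$-a.e.\ curve, and
$$
\int_\Gamma\CC_t\dd\xi=\int_\Gamma\J_t\dd\xi+\int_t^T\!\!\int_{\RR^d}h\rho\quad\text{for all }t\in[0,T].
$$
\end{enumerate}
\end{lemma}

The proof is in Appendix I. In integrals against absolutely continuous measures, we identify $v$ with $w$.

\subsection{A fully-discrete approximation}

For each $n\in\NN$ we are given $N_t\in\NN$ and $\Delta x,R_n,\eps\in(0,\infty)$. The dependence on $n$ is mostly left implicit, and all statements are meant for $n$ large. Set $\Delta t=T/N_t$, $t_k=k\Delta t$, $\G=\Delta x\,\ZZ^d$, and
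$$
\Phi_k(x,a)=x+\Delta t\big(A(t_k,x)+B(t_k,x)a\big).
$$
Let $\lambda(s)=(1-|s|)_+$ and, in any dimension, $\Lambda(u)=\prod_l\lambda(u_l)$. The functions $\beta_y(z)=\Lambda((z-y)/\Delta x)$, $y\in\G$, form the $\mathbb Q_1$ basis. A grid function $\phi_k(x)$ is identified with the function equal to $\phi_k(x)$ on $[t_k,t_{k+1})\times E(x)$, where $E(x)=x+[-\Delta x/2,\Delta x/2)^d$.

We allow two choices for the finite set $\A_k(x)$ of controls available at $(t_k,x)$.

\begin{itemize}
\item[{\bf(S1)}] Suppose that $r\leq d$ and that the first $r$ rows of $B$ form an invertible matrix $B_1$, with $B_1^{-1}$ bounded. Let $B_2$ consist of the other rows, and split vectors as $y=(\mathrm y_1,\mathrm y_2)\in\RR^r\times\RR^{d-r}$. Then $\A_k(x)$ is the set of all $a$ with $|a|\leq R_n$ such that the first $r$ components of $\Phi_k(x,a)$ belong to $\Delta x\,\ZZ$.
\item[{\bf(S2)}] With no further condition on $B$, $\A_k(x)=\{a\in\eta_n\ZZ^r\;|\;|a|\leq R_n\}$, where $0<\eta_n\to0$.
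\end{itemize}

The choice {\bf(S1)} gives the scheme of \cite{GS}, which interpolates in $d-r$ variables only. The choice {\bf(S2)} gives a standard semi-Lagrangian scheme. Let $N_a=\sup_{k,x}\#\A_k(x)$, which is finite. We always assume that
\begin{equation}\label{param}
\Delta t\to0,\qquad\frac{\Delta x}{\Delta t}\to0,\qquad R_n\to R,\qquad\delta_n:=\eps N_t\log N_a\to0.
\end{equation}
The construction in Section~\ref{s33}, applied to $\alpha=0$, shows that the sets $\A_k(x)$ are nonempty.

Given $m^n\in C([0,T];\PP_1(\RR^d))$ and a grid function $h^n\geq0$, define on $\G$ the functions $V^n_{N_t}=g(\cdot,m^n(T))$ and, with $0\log0=0$,
\begin{multline}\label{scheme}
V^n_k(x)=\min_{\pi\in\PP(\A_k(x))}\sum_{a\in\A_k(x)}\pi(a)\Big[\Delta t\big(\ell(t_k,a,x,m^n(t_k))+h^n_k(x)\big)\\
+\sum_{y\in\G}\beta_y(\Phi_k(x,a))V^n_{k+1}(y)+\eps\log\pi(a)\Big].
\end{multline}
The minimizer $\pi^n_k(x,\cdot)$ is unique, by strict convexity.

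A {\it policy} $\pi$ is a family of measures $\pi_k(x,\cdot)\in\PP(\A_k(x))$. It defines a Markov chain: $a_k$ is drawn from $\pi_k(X_k,\cdot)$, and then $X_{k+1}=y$ with probability $\beta_y(\Phi_k(X_k,a_k))$. We write $\EE^\pi_{k,x}$ for the expectation when the chain starts from $X_k=x$. The realizations with positive probability are called {\it discrete trajectories}. They satisfy
\begin{equation}\label{step}
|X_{j+1}-\Phi_j(X_j,a_j)|\leq\Delta x.
\end{equation}
The {\it curve} of a discrete trajectory starting at time $t_k$ is the piecewise affine interpolation $\gamma$ of its states, extended by a constant on $[0,t_k]$. By \eqref{step} and the discrete Gr\"onwall lemma,
\begin{equation}\label{gron}
\|\gamma\|_\infty^p+\|\dot\gamma\|_{L^p}^p\leq C\Big(1+|X_k|^p+\Delta t\sum_{j=k}^{N_t-1}|a_j|^p\Big).
\end{equation}
The two parts of its cost are
$$
Z^n_k=\Delta t\sum_{j=k}^{N_t-1}\ell(t_j,a_j,X_j,m^n(t_j))+g(X_{N_t},m^n(T)),\qquad Y^n_k=\Delta t\sum_{j=k}^{N_t-1}h^n_j(X_j).
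$$
The entropy term in \eqref{scheme} lies in $[-\eps\log N_a,0]$. Thus, by backward induction,
\begin{equation}\label{sandwich}
\EE^{\pi^n}_{k,x}[Z^n_k+Y^n_k]-\delta_n\leq V^n_k(x)\leq\EE^\pi_{k,x}[Z^n_k+Y^n_k]\quad\text{for every policy }\pi.
\end{equation}

The next lemma is a version of a classical lower semicontinuity theorem. It is proved in Appendix I.

\begin{lemma}\label{lsc}
The functional $\J_t[m]$ is lower semicontinuous on $\Gamma$, and the infimum in \eqref{defJ} is attained when finite. Moreover, let $m^n\to m$ in $C([0,T];\PP_1(\RR^d))$ and $t_{k_n}\to t$. If the curves of a sequence of discrete trajectories, starting no later than $t_{k_n}$, converge to $\gamma$ in $\Gamma$, then $\liminf_nZ^n_{k_n}\geq\J_t[m](\gamma)$.
\end{lemma}

\subsection{Transport of densities by open-loop controls}\label{s33}

Fix $\alpha\in\D$; in this subsection, constants may depend on $\alpha$. We define a policy $\pi^\alpha$ that imitates $\alpha$.

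In case {\bf(S2)}, it plays a point $\bar a_k\in\eta_n\ZZ^r$ nearest to $\alpha(t_k)$, the same for all $x$, and we let $S_k(x)$ be the identity matrix.

In case {\bf(S1)}, set $\bar a_k=\alpha(t_k)$ and $z=\Phi_k(x,\bar a_k)$. The policy draws $\mathrm y_1\in\Delta x\,\ZZ^r$ with probability $\Lambda((\mathrm z_1-\mathrm y_1)/\Delta x)$ and plays
$$
a=\bar a_k+B_1(t_k,x)^{-1}(\mathrm y_1-\mathrm z_1)/\Delta t.
$$
Then $\Phi_k(x,a)=(\mathrm y_1,\mathrm z_2+G(\mathrm y_1-\mathrm z_1))$, where $G=(B_2B_1^{-1})(t_k,x)$, and we set
\begin{equation}\label{shear}
S_k(x)=\begin{pmatrix}I_r&0\\-G&I_{d-r}\end{pmatrix}.
\end{equation}

In both cases, the controls played differ from $\alpha(t_k)$ by $o(1)$, uniformly. Since $\|\alpha\|_\infty<R$, they belong to $\A_k(x)$. The transition matrix of $\pi^\alpha$ is
\begin{equation}\label{kernel}
K_k(x,y)=\Lambda\Big(S_k(x)\frac{x+\Delta t\,b_k(x)-y}{\Delta x}\Big),\qquad b_k=A(t_k,\cdot)+B(t_k,\cdot)\bar a_k.
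\end{equation}
The matrices $S_k$ and $S_k^{-1}$ are bounded, and $S_k$ and $b_k$ are Lipschitz, uniformly in $k$ and $n$.

By \eqref{step}, the trajectories of $\pi^\alpha$ follow the Euler scheme for \eqref{dyn} up to an error $o(\Delta t)$ per step. Hence, if $X_k=x$,
\begin{equation}\label{euler}
\max_{j\geq k}|X_j-\gamma^{t_k,x,\alpha}(t_j)|\to0,
\end{equation}
uniformly in $k$, in the realization, and in $x$ in bounded sets.

The rows of $K_k$ sum to one. The evolution of densities depends on the column sums $c_k(y)=\sum_{x\in\G}K_k(x,y)$, which one expects to be $1-\Delta t\dv b_k(y)+o(\Delta t)$. This is false pointwise: if $d=1$ and $b_k(x)=x$, then $c_k(0)=1$. The following lemma is the key to our analysis.

\begin{lemma}\label{columns}
We have $|c_k(y)-1|\leq C\Delta t$ for all $k$ and $y$. If $D_xA$ and $D_xB$ exist and are continuous then, for every $L>0$,
\begin{equation}\label{consist}
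\max_k\;\Delta x^d\sum_{y\in\G\cap\Bl_L}\big|c_k(y)-1+\Delta t\dv b_k(y)\big|=o(\Delta t).
\end{equation}
\end{lemma}

\begin{proof}
We omit $k$, since all the estimates are uniform in it.

{\it Step 1: lattice identities.} Let $S$ be the identity or a matrix of the form \eqref{shear}, and let $\LL$ be any translate of $S\ZZ^d$. Then
\begin{equation}\label{unity}
\sum_{u\in\LL}\Lambda(u)=1,\qquad\sum_{u\in\LL}\Lambda(u)u=0.
\end{equation}
For the identity, this is the exactness of $\mathbb Q_1$ interpolation on affine functions. For \eqref{shear}, $\mathrm u_1$ runs over a translate of $\ZZ^r$ and, for fixed $\mathrm u_1$, $\mathrm u_2$ runs over a translate of $\ZZ^{d-r}$. So it suffices to sum first in $\mathrm u_2$ and then in $\mathrm u_1$.

Let $\mathsf e_l$ be the $l$-th coordinate vector, and suppose that $u_l\notin\ZZ$ for all $u\in\LL\cap\Bl_2$. Differentiating the second identity for $\LL+s\mathsf e_l$ at $s=0$, we get
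\begin{equation}\label{deriv}
\sum_{u\in\LL\cap\Bl_2}\partial_l\Lambda(u)\,u=-\mathsf e_l.
\end{equation}

{\it Step 2: the uniform bound.} The map $\Psi(x)=x+\Delta t\,b(x)$ is a bijection of $\RR^d$, and $|\Psi(x)-\Psi(z)-(x-z)|\leq C\Delta t|x-z|$. Let $z=\Psi^{-1}(y)$. Both $K(x,y)$ and $\Lambda(S(z)(x-z)/\Delta x)$ vanish unless $|x-z|\leq C\Delta x$, which leaves a bounded number of nodes $x$. At these nodes the two arguments of the Lipschitz function $\Lambda$ differ by at most $C(\Delta t+\Delta x)$. The first identity in \eqref{unity} gives $|c(y)-1|\leq C\Delta t$.

{\it Step 3: freezing the coefficients.} Fix $N\in\NN$ and $\theta\in(0,1)$. Partition $\G$ into blocks $\{y^0+i\Delta x\;|\;i\in\{0,\dots,N-1\}^d\}$, and consider a block that meets $\Bl_L$. Below, $C$ is independent of $N$ and $\theta$. The $o(\cdot)$ terms may depend on them, but are uniform over these blocks. Set
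$$
z=\Psi^{-1}(y^0),\qquad S=S(z),\qquad D=Db(z),\qquad\Theta=SDS^{-1}.
$$
Let $y=y^0+i\Delta x$, and write the nodes as $x=z+(\omega+i)\Delta x$ with $\omega\in\ZZ^d-z/\Delta x$. Then
$$
\frac{\Psi(x)-y}{\Delta x}=\omega+\Delta t\,\frac{b(x)-b(z)}{\Delta x},
$$
so only those $\omega$ with $|\omega|\leq C$ contribute to $c(y)$. For such $\omega$,
$$
b(x)-b(z)=\Delta x\,D(\omega+i)+o(\Delta x),\qquad S(x)=S+O(N\Delta x)=S+o(\Delta t).
$$
With $u=S\omega+\Delta t\,SDi$, the argument of $\Lambda$ in \eqref{kernel} is therefore $u+\Delta t\,\Theta u+o(\Delta t)$. Consequently,
\begin{equation}\label{frozen}
c(y)=\sum_{u\in\LL_i\cap\Bl_2}\Lambda(u+\Delta t\,\Theta u)+o(\Delta t),\qquad\LL_i=S(\ZZ^d-z/\Delta x)+\Delta t\,SDi.
\end{equation}

{\it Step 4: good and bad nodes.} Let $C_1$ be a uniform bound for $|\Theta u|$ on $\Bl_2$. Call $l\in\{1,\dots,d\}$ {\it active} if the $l$-th row of $SD$ has an entry of modulus larger than $\theta$. Call $i$ {\it bad} if $\operatorname{dist}(u_l,\ZZ)\leq C_1\Delta t$ for some active $l$ and some $u\in\LL_i\cap\Bl_2$, and {\it good} otherwise.

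Let $i$ be good. The inactive rows of $\Theta=(SD)S^{-1}$ are bounded by $C\theta$. Replacing them by zero changes the sum in \eqref{frozen} by at most $C\theta\Delta t$. For active $l$, the function $\lambda$ is affine between $u_l$ and $u_l+\Delta t(\Theta u)_l$. Expanding the product that defines $\Lambda$ and using \eqref{unity} and \eqref{deriv}, we find that the modified sum equals
$$
1+\Delta t\sum_{l\text{ active}}\;\sum_{u\in\LL_i\cap\Bl_2}\partial_l\Lambda(u)(\Theta u)_l+O(\Delta t^2)=1-\Delta t\sum_{l\text{ active}}\Theta_{ll}+O(\Delta t^2).
$$
Since $\operatorname{tr}\Theta=\dv b(z)=\dv b(y)+o(1)$, we obtain
\begin{equation}\label{good}
|c(y)-1+\Delta t\dv b(y)|\leq C\theta\Delta t+o(\Delta t)\quad\text{if $i$ is good}.
\end{equation}

If $i$ is bad, there are an active $l$, a point $u'\in\LL_0\cap\Bl_3$, and an integer $\nu\in[-3,3]$ such that
$$
|u'_l+\Delta t(SDi)_l-\nu|\leq C_1\Delta t.
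$$
There are at most $C$ triples $(l,u',\nu)$. Each of them confines $(SDi)_l$ to an interval of length $2C_1$. Choose $j$ with $|(SD)_{lj}|>\theta$. Once the other components of $i$ are fixed, at most $2C_1/\theta+1$ values of $i_j$ are possible. Thus the block contains at most $CN^{d-1}/\theta$ bad nodes.

We use \eqref{good} at the good nodes and Step 2 at the bad ones, recalling that $\dv b$ is bounded. At most $C(N\Delta x)^{-d}$ blocks meet $\Bl_L$. Hence the left-hand side of \eqref{consist} is at most
$$
C\Delta t\Big(\theta+\frac1{\theta N}\Big)+o(\Delta t).
$$
Divide by $\Delta t$, and let $n\to\infty$, then $N\to\infty$, and finally $\theta\to0$.
\end{proof}

We deduce the strong convergence of the transported densities. The proof follows the chain backwards in time, as Delarue and Lagouti\`ere \cite{DL} did for the upwind scheme.

\begin{lemma}\label{transport}
Suppose that $D_xA$ and $D_xB$ exist and are continuous, and let $\varphi\in C_c(\RR^d)$ be nonnegative. Define $\sigma^n_0=\varphi$ on $\G$ and $\sigma^n_{k+1}(y)=\sum_x\sigma^n_k(x)K_k(x,y)$. Let $\sigma(s,\cdot)$ be the density of the image of $\varphi\dd x$ under $x\mapsto\gamma^{0,x,\alpha}(s)$. Then these functions are supported in a fixed bounded set, and $\sigma^n\to\sigma$ in $L^q(Q)$.
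\end{lemma}

\begin{proof}
The statement on the supports follows from \eqref{euler}. Set $b(s,\cdot)=A(s,\cdot)+B(s,\cdot)\alpha(s)$. By Liouville's formula, $\sigma$ is the continuous function given by
$$
\sigma(s,\gamma^{0,x,\alpha}(s))=\varphi(x)\exp\Big(-\int_0^s\dv b(\tau,\gamma^{0,x,\alpha}(\tau))\dd\tau\Big).
$$
Define $\tilde\sigma^n_0=\sigma^n_0$ and
$$
\tilde\sigma^n_{k+1}(y)=e^{-\Delta t\dv b_k(y)}\sum_x\frac{K_k(x,y)}{c_k(y)}\,\tilde\sigma^n_k(x).
$$
Then $\tilde\sigma^n_k(y)$ is a convex combination of the numbers
\begin{equation}\label{combo}
\varphi(x_0)\exp\Big(-\Delta t\sum_{j<k}\dv b_j(x_{j+1})\Big),
\end{equation}
where $(x_0,\dots,x_k)$ runs over the state sequences of $\pi^\alpha$ with $x_k=y$. In particular, $\tilde\sigma^n$ is uniformly bounded and supported in a fixed ball $\Bl_L$. We take $L$ so large that this ball also contains the supports of $\sigma$ and $\sigma^n$.

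If $y\in\Bl_L$, the inequality $|x_j|\leq|x_{j+1}|+C\Delta t(1+|x_j|)$ shows that $|x_0|\leq C$. By \eqref{euler}, the number \eqref{combo} is then $\sigma(t_k,y)+o(1)$, uniformly. Thus $\tilde\sigma^n\to\sigma$ uniformly.

Since the rows of $K_k$ sum to one and $\tilde\sigma^n$ is bounded,
$$
\sum_y|\sigma^n_{k+1}(y)-\tilde\sigma^n_{k+1}(y)|\leq\sum_x|\sigma^n_k(x)-\tilde\sigma^n_k(x)|+C\sum_{y\in\G\cap\Bl_L}\big|c_k(y)-e^{-\Delta t\dv b_k(y)}\big|.
$$
Multiplying by $\Delta x^d$, iterating, and using \eqref{consist}, we get $\max_k\|\sigma^n_k-\tilde\sigma^n_k\|_{L^1}\to0$. Finally, $0\leq\sigma^n\leq e^{CT}\|\varphi\|_\infty$ by the first part of Lemma~\ref{columns}. So the convergence also holds in $L^q(Q)$.
\end{proof}

\subsection{Limits of the discrete value functions}

For $\alpha\in\D$ and a grid function $\phi$, define the grid functions
$$
J^n_\alpha(t_k,x)=\EE^{\pi^\alpha}_{k,x}[Z^n_k],\qquad\T^n_\alpha\phi(t_k,x)=\EE^{\pi^\alpha}_{k,x}\Big[\Delta t\sum_{j=k}^{N_t-1}\phi_j(X_j)\Big].
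$$
By Lemma~\ref{columns}, the column sums of the products $K_k\cdots K_j$ are at most $e^{CT}$. Together with Jensen's inequality and \eqref{change}, this gives
\begin{equation}\label{stab}
\sup_t\|\T^n_\alpha\phi(t,\cdot)\|_{L^{q'}}\leq C\|\phi\|_{L^{q'}(Q)},\qquad\sup_t\|\T_\alpha\phi(t,\cdot)\|_{L^{q'}}\leq C\|\phi\|_{L^{q'}(Q)},
\end{equation}
the second estimate being valid for all $\phi\in L^{q'}(Q)$. Trajectories issued from $\Bl_L$ stay in a fixed ball. Hence \eqref{stab} also holds {\it locally}, with $L^{q'}(\Bl_L)$ on the left and $L^{q'}(Q_{L'})$ on the right, for some $L'$ independent of $n$.

By \eqref{sandwich}, we have $V^n\leq J^n_\alpha+\T^n_\alpha h^n$. Taking $\alpha=0$, we find, with $C$ independent of $m^n$, $h^n$, $m$, and $h$,
\begin{equation}\label{bounds}
-\delta_n\leq V^n\leq C(1+|x|^p)+\T^n_0h^n,\qquad0\leq w\leq C(1+|x|^p)+\T_0\hat h.
\end{equation}

\begin{proposition}\label{limits}
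Let $m^n\to m$ in $C([0,T];\PP_1(\RR^d))$.
\begin{enumerate}[{\rm(i)}]
\item If $h^n=0$, then $v[m,0]$ is continuous and $V^n\to v[m,0]$ uniformly on bounded subsets of $[0,T]\times\RR^d$.
\item Suppose that $D_xA$ and $D_xB$ exist and are continuous, and that $h^n\rightharpoonup h$ weakly in $L^{q'}_\loc$. Then $(V^n(0,\cdot))$ is bounded in $L^{q'}_\loc$, and each of its weak accumulation points $u$ satisfies $0\leq u\leq v[m,h](0,\cdot)$ a.e.
\item If $h^n\to h$ strongly in $L^{q'}_\loc$, then $(V^n-v[m,h])_+\to0$ in $L^{q'}_\loc(\RR^d)$ at every time $t$, and also in $L^{q'}_\loc(Q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{euler} and the continuity of $\ell$ and $g$, we have $J^n_\alpha\to J_\alpha$ uniformly on bounded sets, for every $\alpha\in\D$.

(i) We argue directly on trajectories, as is done in \cite{GMiS} for controlled velocities. Let $(s_n,z_n)\to(t,x)$, and let $(t_{k_n},x_n)$ be the corresponding nodes. Then $\limsup_nV^n(s_n,z_n)\leq\inf_{\alpha\in\D}J_\alpha(t,x)=v(t,x)$, by Lemma~\ref{value}(i).

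By \eqref{sandwich}, some discrete trajectory issued from $(t_{k_n},x_n)$ satisfies $Z^n_{k_n}\leq V^n(s_n,z_n)+\delta_n$. The curves of these trajectories are relatively compact, by \eqref{gron} and the coercivity of $\ell$. Lemma~\ref{lsc} gives $\liminf_nV^n(s_n,z_n)\geq v(t,x)$. Convergence along all convergent sequences $(s_n,z_n)$ implies both assertions.

(ii) Boundedness and $u\geq0$ follow from \eqref{bounds} and the local form of \eqref{stab}. Let $\alpha\in\D$, and take $\varphi$, $\sigma^n$, and $\sigma$ as in Lemma~\ref{transport}. Since $\sigma^n$ converges strongly and $h^n$ weakly,
$$
\int_{\RR^d}\sigma^n_0\,\T^n_\alpha h^n(0,\cdot)=\int_Q\sigma^nh^n\longrightarrow\int_Q\sigma h=\int_{\RR^d}\varphi\,\T_\alpha\hat h(0,\cdot).
$$
Testing $V^n\leq J^n_\alpha+\T^n_\alpha h^n$ at $t=0$ against $\sigma^n_0$, we obtain $\int\varphi u\leq\int\varphi\,(J_\alpha+\T_\alpha\hat h)(0,\cdot)$. As $\varphi$ is arbitrary and $\D$ is countable, $u\leq w(0,\cdot)$ a.e. We conclude by Lemma~\ref{value}(i).

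(iii) If $\phi$ is continuous and $\phi^n$ is its restriction to the grid, then $\T^n_\alpha\phi^n\to\T_\alpha\phi$ uniformly on bounded sets, by \eqref{euler}. Approximating $h$ by such functions and using \eqref{stab} locally, we get $\T^n_\alpha h^n(t,\cdot)\to\T_\alpha\hat h(t,\cdot)$ in $L^{q'}_\loc$.

Let $w_j$ be the minimum of $J_\alpha+\T_\alpha\hat h$ over the first $j$ elements of $\D$. It follows that $(V^n-w_j)_+(t,\cdot)\to0$ in $L^{q'}_\loc$ for each $j$. Since $w_j(t,\cdot)\downarrow w(t,\cdot)$ in $L^{q'}_\loc$, the first assertion follows. The second one follows by dominated convergence in $t$, using \eqref{bounds} and \eqref{stab}.
\end{proof}

\section{Discretization of the MFG problem}\label{s4}

Let $M^n_0\in\PP(\G)$ have finite support, and set $\rho^n_0=M^n_0/\Delta x^d$. We assume that
\begin{equation}\label{init}
\begin{gathered}
M^n_0\to m_0\text{ narrowly},\qquad\int|x|^p\dd M^n_0\to\int|x|^p\dd m_0,\\
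\text{and, in case {\bf(L)},}\quad\rho^n_0\to\rho_0\text{ in }L^q(\RR^d).
\end{gathered}
\end{equation}
For instance, one can take $M^n_0(x)$ proportional to $m_0(E(x))$ for $x\in\G\cap\Bl_{L_n}$, and zero elsewhere, with $L_n\to\infty$.

Let $\St_0$ be the support of $M^n_0$, and let $\St_k$ be the finite set of nodes reached at time $t_k$ by discrete trajectories issued from $\St_0$. Set $\M=\prod_{k=0}^{N_t}\PP(\St_k)$, and extend its elements by zero to $\G$. Given $M\in\M$, let $\pi^M$ be the optimal policy in \eqref{scheme} when $m^n(t_k)$ is replaced by $M_k$ and $h^n$ by
\begin{equation}\label{hM}
h^M_k(x)=f\big(t_k,x,M_k(x)/\Delta x^d\big).
\end{equation}
The {\it best response} ${\bf br}(M)=\widehat M\in\M$ is defined by $\widehat M_0=M^n_0$ and
$$
\widehat M_{k+1}(y)=\sum_{x\in\St_k}\;\sum_{a\in\A_k(x)}\widehat M_k(x)\,\pi^M_k(x,a)\,\beta_y(\Phi_k(x,a)).
$$
Computing it requires \eqref{scheme} only on the sets $\St_k$.

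\begin{problem}\label{finite}
Find a fixed point $M\in\M$ of ${\bf br}$.
\end{problem}

\begin{proposition}
Under {\bf(H1)}--{\bf(H4)}, Problem~\ref{finite} has a solution.
\end{proposition}
\begin{proof}
We argue as in \cite{GS}. The minimizer in \eqref{scheme} is a Gibbs distribution. By backward induction, it depends continuously on $M$, and so does the value. Hence ${\bf br}$ is a continuous self-map of the compact convex set $\M$, and Brouwer's theorem applies.
\end{proof}

\section{Convergence of the finite games towards Problem~\ref{mfg}}\label{s5}

For each $n$, let $M^n$ be any solution to Problem~\ref{finite}. Consider the chain with initial law $M^n_0$ and policy $\pi^{M^n}$. Let $\EE$ be its expectation and let $\xi^n\in\PP_1(\Gamma)$ be the law of its curve. Set
$$
m^n(t)=e_t\sharp\xi^n,\qquad\rho^n_k=M^n_k/\Delta x^d,\qquad h^n=h^{M^n},
$$
and let $V^n$ solve \eqref{scheme} for these data. Since $M^n$ is a fixed point, $m^n(t_k)=M^n_k$ and $\pi^n=\pi^{M^n}$.

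Our main result is the following.

\begin{theorem}\label{main}
Assume {\bf(H1)}--{\bf(H4)}. Let the control sets be given by {\bf(S1)} or {\bf(S2)}, and let \eqref{param} and \eqref{init} hold.
\begin{enumerate}[{\rm(i)}]
\item The sequence $(\xi^n)$ is relatively compact in $\PP_1(\Gamma)$, and each of its accumulation points solves Problem~\ref{mfg}. Along any subsequence such that $\xi^n\to\xi^*$, we have $m^n\to m^*$ in $C([0,T];\PP_1(\RR^d))$.
\item In case {\bf(N)}, along such a subsequence, $V^n\to v^*$ uniformly on bounded subsets of $[0,T]\times\RR^d$.
\item In case {\bf(L)}, along such a subsequence, $\rho^n\rightharpoonup\rho^*$ weakly in $L^q(Q)$, $h^n\to h^*$ strongly in $L^{q'}_\loc(Q)$, and
\begin{equation}\label{valconv}
\int_{\RR^d}|V^n(0,\cdot)-v^*(0,\cdot)|\,\rho^n_0+\int_Q|V^n-v^*|\,\rho^n\longrightarrow0.
\end{equation}
If $f$ is strictly increasing in its last variable, then $\rho^n\to\rho^*$ strongly in $L^q(Q)$.
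\end{enumerate}
\end{theorem}

\begin{remark}\label{compare}
{\rm(i)} Under {\bf(H5)}, Theorem~\ref{unique} shows that $m^n\to m^*$, that $\rho^n\to\rho^*$ in $L^q(Q)$, and that \eqref{valconv} holds, all along the whole sequence. Uniqueness of optimal trajectories is not needed.

{\rm(ii)} Theorem~\ref{main} contains \cite[Theorem 5.1]{GS}. The scheme there is {\bf(S1)}, with $f\equiv0$, $M^n_0(x)=m_0(E(x))$, and a constant radius $R_n=R=\widehat C$. Since $N_a\leq C\Delta x^{-r}$, the conditions on the parameters in \cite{GS} imply \eqref{param}.

Because the controls and the initial support are bounded, all the relevant trajectories stay in a fixed ball. Let $P$ be the Euclidean projection onto a larger ball $\Bl_L$. Replacing $B(t,x)$ by $B(t,Px)$ and $g(x,\mu)$ by $g(x,P\sharp\mu)$ then has no effect on the scheme or on the limit problem. After this change, $B_1^{-1}$ is bounded and {\bf(H1)}--{\bf(H3)} hold.

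Finally, by \cite[Section 3.1]{GS}, the optimal controls of the time-discrete problems are bounded by $\widehat C$, and their values converge to the unconstrained value function. Using them as piecewise constant controls in \eqref{dyn} shows that the constraint $|\alpha|\leq\widehat C$ does not change the value function. So our equilibria are also equilibria of the unconstrained game.
\end{remark}

\subsection{Proof of Theorem~\ref{main}}

We start with the a priori estimates. Integrating the first inequality in \eqref{sandwich} against $M^n_k$ gives
\begin{equation}\label{energy}
\EE[Z^n_k]+\int_{t_k}^T\!\int_{\RR^d}h^n\rho^n\leq\int_{\RR^d}V^n(t_k,\cdot)\,\rho^n_k+\delta_n.
\end{equation}

\begin{lemma}\label{compact}
The sequence $(\EE[Z^n_0])$ is bounded, and $(\xi^n)$ is relatively compact in $\PP_1(\Gamma)$. In case {\bf(L)}, $(\rho^n)$ is bounded in $L^q(Q)$.
\end{lemma}

\begin{proof}
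In case {\bf(N)}, the first assertion follows from \eqref{energy}, \eqref{bounds}, and \eqref{init}. In case {\bf(L)}, \eqref{bounds} and \eqref{stab} yield
\begin{equation}\label{Wn}
|V^n|\leq C(1+|x|^p)+W^n,\qquad\sup_t\|W^n(t,\cdot)\|_{L^{q'}}\leq C\|\rho^n\|_{L^q(Q)}^{q-1},
\end{equation}
where $W^n=C_0\T^n_0[(\rho^n)^{q-1}]$. Using \eqref{energy} with $k=0$, the lower bound on $f$, and \eqref{init}, we get
$$
\EE[Z^n_0]+\underline f\,\|\rho^n\|_{L^q(Q)}^q\leq C+C\|\rho^n\|_{L^q(Q)}^{q-1}.
$$
This bounds both terms on the left.

In both cases, \eqref{gron} now shows that $\int_\Gamma(\|\gamma\|_\infty^p+\|\dot\gamma\|_{L^p}^p)\dd\xi^n$ is bounded. Since $p>1$, the sequence $(\xi^n)$ is tight and has uniformly integrable first moments. It is thus relatively compact in $\PP_1(\Gamma)$, by \cite[Proposition 7.1.5]{AGS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\xi^n\to\xi^*$ along a subsequence. Since $d_1(m^n(t),m^*(t))\leq d_1(\xi^n,\xi^*)$, we have $m^n\to m^*$ uniformly, and $m^*(0)=m_0$. All the limits in the statement are determined by $\xi^*$, so we may pass to further subsequences.

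By Skorokhod's theorem, there are random curves $\gamma^n$ and $\gamma$, with laws $\xi^n$ and $\xi^*$, such that $\gamma^n\to\gamma$ a.s. We draw the controls from their conditional law given $\gamma^n$, so that all the chains are defined on one probability space. Write $\J_t=\J_t[m^*]$. If $t_{k_n}\to t$, then Lemma~\ref{lsc} and Fatou's lemma give
\begin{equation}\label{fatou}
\J_t(\gamma)\leq\liminf_nZ^n_{k_n}\ \text{ a.s.},\qquad\int_\Gamma\J_t\dd\xi^*\leq\liminf_n\EE[Z^n_{k_n}]<\infty.
\end{equation}

{\it Case} {\bf(N)}. Assertion (ii) is Proposition~\ref{limits}(i). With \eqref{bounds} and \eqref{init}, it implies that $\int V^n_0\dd M^n_0\to\int v^*(0,\cdot)\dd m_0$. Hence, by \eqref{energy} and \eqref{fatou},
$$
\int_\Gamma\J_0\dd\xi^*\leq\int_{\RR^d}v^*(0,\cdot)\dd m_0.
$$
Since $\J_0\geq v^*(0,e_0(\cdot))$ on $\Gamma$, equality holds $\xi^*$-a.e., and $\xi^*$ solves Problem~\ref{mfg}.

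\smallskip
{\it Case} {\bf(L)}. By Lemma~\ref{compact} and Proposition~\ref{limits}(ii), we may assume that
$$
\rho^n\rightharpoonup\rho^*\text{ in }L^q(Q),\qquad h^n\rightharpoonup h\text{ in }L^{q'}_\loc(Q),\qquad V^n(0,\cdot)\rightharpoonup u\text{ in }L^{q'}_\loc(\RR^d).
$$
Testing against continuous functions with compact support shows that $\rho^*(t,\cdot)$ is the density of $m^*(t)$ for a.e.\ $t$. Since $(\rho^n)^{q-1}$ is bounded in $L^{q'}(Q)$, the function $h$ satisfies the hypothesis of Lemma~\ref{value}(ii). In particular, $h\rho^*\in L^1(Q)$.

{\it Step 1: an energy inequality.} By \eqref{Wn} and \eqref{init}, the integral of $|V^n(0,\cdot)|\rho^n_0$ outside $\Bl_L$ tends to zero as $L\to\infty$, uniformly in $n$. Since $\rho^n_0$ converges strongly, Proposition~\ref{limits}(ii) gives
$$
\limsup_n\int_{\RR^d}V^n(0,\cdot)\rho^n_0\leq\int_{\RR^d}u\rho_0\leq\int_{\RR^d}v[m^*,h](0,\cdot)\dd m_0.
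$$
Combining this with \eqref{fatou}, \eqref{energy}, and Lemma~\ref{value}(ii), we obtain
\begin{equation}\label{chain}
\begin{aligned}
\int_\Gamma\J_0\dd\xi^*+\limsup_n\int_Qh^n\rho^n&\leq\limsup_n\Big(\EE[Z^n_0]+\int_Qh^n\rho^n\Big)\\
&\leq\int_{\RR^d}v[m^*,h](0,\cdot)\dd m_0\\
&\leq\int_\Gamma\CC_0[m^*,h]\dd\xi^*=\int_\Gamma\J_0\dd\xi^*+\int_Qh\rho^*.
\end{aligned}
\end{equation}
All these terms are finite. Hence $\limsup_n\int_Qh^n\rho^n\leq\int_Qh\rho^*$.

{\it Step 2: identification of $h$.} For $(t,z)\in[t_k,t_{k+1})\times E(x)$, set $\tilde h^n(t,z)=f(t_k,x,\rho^*(t,z))$. By dominated convergence, $\tilde h^n\to h^*$ in $L^{q'}_\loc$. Since $f$ is nondecreasing,
$$
D^n:=(h^n-\tilde h^n)(\rho^n-\rho^*)\geq0,
$$
and we have
\begin{equation}\label{split}
h^n\rho^n=D^n+h^n\rho^*+\tilde h^n(\rho^n-\rho^*).
\end{equation}
Therefore $\int_{Q_L}h^n\rho^n=\int_{Q_L}D^n+\int_{Q_L}h\rho^*+o(1)$, and Step 1 yields
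$$
\limsup_n\Big(\int_{Q_L}D^n+\int_{Q\setminus Q_L}h^n\rho^n\Big)\leq\int_{Q\setminus Q_L}h\rho^*.
$$
The right-hand side tends to zero as $L\to\infty$. It follows that $D^n\to0$ in $L^1_\loc$ and that
\begin{equation}\label{product}
\int_Qh^n\rho^n\to\int_Qh\rho^*.
\end{equation}
By \eqref{split} and H\"older's inequality, $(h^n\rho^n)$ is equi-integrable on each $Q_L$. Since $\underline f(\rho^n)^q\leq h^n\rho^n+C_0\rho^n$, so is $((\rho^n)^q)$. The same inequality and the tightness of $(\xi^n)$ give
\begin{equation}\label{tails}
\lim_{L\to\infty}\limsup_n\int_{Q\setminus Q_L}(\rho^n)^q=0.
\end{equation}

We may assume that $D^n\to0$ a.e. Let $(t,z)$ be a point where this holds and where $\rho^*$ is finite. By the lower bound on $f$, the sequence $(\rho^n(t,z))$ is bounded. Each of its accumulation points $\rho'$ satisfies
$$
\big(f(t,z,\rho')-h^*(t,z)\big)\big(\rho'-\rho^*(t,z)\big)=0,
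$$
and hence $f(t,z,\rho')=h^*(t,z)$. Thus $h^n\to h^*$ a.e. As $(h^n)^{q'}\leq C(1+(\rho^n)^q)$, Vitali's theorem shows that $h^n\to h^*$ in $L^{q'}_\loc$. In particular, $h=h^*$.

If $f$ is strictly increasing, then $\rho'=\rho^*(t,z)$, so that $\rho^n\to\rho^*$ a.e. Vitali's theorem and \eqref{tails} then give convergence in $L^q(Q)$.

{\it Step 3: the equilibrium condition.} By \eqref{product}, the two ends of \eqref{chain} coincide. Therefore
$$
\int_\Gamma\CC_0[m^*,h^*]\dd\xi^*=\int_{\RR^d}v^*(0,\cdot)\dd m_0<\infty.
$$
Since $\CC_0[m^*,h^*]\geq v^*(0,e_0(\cdot))$ on $\Gamma$, equality holds $\xi^*$-a.e. Hence $\xi^*$ solves Problem~\ref{mfg}. We also deduce from \eqref{chain} and \eqref{fatou} that $\EE[Z^n_0]\to\EE[\J_0(\gamma)]$.

{\it Step 4: the value functions.} By \eqref{fatou} and dominated convergence, $\EE[(\J_0(\gamma)-Z^n_0)_+]\to0$. The expectations converge, so $Z^n_0\to\J_0(\gamma)$ in $L^1$. By \eqref{gron} and \eqref{init}, the variables $\|\gamma^n\|_\infty^p$ are then uniformly integrable. By \eqref{bounds} and \eqref{stab}, $v^*$ satisfies a bound of the form \eqref{Wn}. Using \eqref{tails}, we get
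$$
\lim_{L\to\infty}\limsup_n\int_{Q\setminus Q_L}(|V^n|+v^*)\rho^n=0.
$$
Together with Proposition~\ref{limits}(iii) and the weak convergence of $\rho^n$, this yields
\begin{equation}\label{upper}
\int_Q(V^n-v^*)_+\,\rho^n\to0,\qquad\int_Qv^*\rho^n\to\int_Qv^*\rho^*.
\end{equation}
Next, we use \eqref{energy}, \eqref{fatou}, the strong local convergence of $h^n\geq0$, and Lemma~\ref{value}(ii). For a.e.\ $t$, they give
\begin{align*}
\liminf_n\int_{\RR^d}V^n(t,\cdot)\rho^n(t,\cdot)&\geq\int_\Gamma\J_t\dd\xi^*+\int_t^T\!\!\int_{\RR^d}h^*\rho^*\\
&=\int_\Gamma\CC_t[m^*,h^*]\dd\xi^*\geq\int_{\RR^d}v^*(t,\cdot)\rho^*(t,\cdot).
\end{align*}
By Fatou's lemma and \eqref{upper}, $\liminf_n\int_Q(V^n-v^*)\rho^n\geq0$. Since $|s|=2s_+-s$, we conclude that $\int_Q|V^n-v^*|\rho^n\to0$.

At $t=0$, the last display holds with $\rho_0$ in place of $\rho^*(t,\cdot)$. The analogue of \eqref{upper} follows from Proposition~\ref{limits}(iii), \eqref{init}, and the tail estimate in Step 1. So the first term in \eqref{valconv} also tends to zero.
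\end{proof}

\section{Partial congestion and examples}\label{s6}

In crowd models, congestion may involve only some of the state variables. Let $\Pi\colon\RR^d\to\RR^{d'}$ be the projection onto $d'$ of the coordinates, set $Q'=(0,T)\times\RR^{d'}$, and let $f$ be defined on $[0,T]\times\RR^{d'}\times[0,\infty)$. In Problem~\ref{mfg}(i), we now require $\Pi\sharp m^*(t)$ to have a density $\varrho^*(t,\cdot)$ for a.e.\ $t$, with $\varrho^*\in L^q(Q')$. We replace $h^*$ and \eqref{hM} by
$$
h^*(t,x)=f\big(t,\Pi x,\varrho^*(t,\Pi x)\big),\qquad h^M_k(x)=f\big(t_k,\Pi x,\varrho^M_k(\Pi x)\big),
$$
where $\varrho^M_k=(\Pi\sharp M_k)/\Delta x^{d'}$. The finite game has a solution $M^n$, by the same proof as before. We set $\varrho^n=\varrho^{M^n}$.

\begin{theorem}\label{partial}
Make the assumptions of Theorem~\ref{main} in case {\bf(L)}, with $f$ as above and still with $\rho_0\in L^q(\RR^d)$. Suppose also that the measures $M^n_0$ are supported in a fixed ball. Then Theorem~\ref{main}{\rm(i)} holds for the modified problems. Along any subsequence such that $\xi^n\to\xi^*$, we have $\varrho^n\rightharpoonup\varrho^*$ weakly in $L^q(Q')$ and
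$$
\int_{\RR^d}|V^n(0,\cdot)-v^*(0,\cdot)|\,\rho^n_0\to0.
$$
If $f$ is strictly increasing in its last variable, then $\varrho^n\to\varrho^*$ strongly in $L^q(Q')$.
\end{theorem}

\begin{proof}
Consider functions of the form $h(t,x)=\bar h(t,\Pi x)$. Boundedness, weak convergence, and strong convergence in $L^{q'}_\loc$ all pass from $\bar h$ to $h$. Lemma~\ref{value}(i) and Proposition~\ref{limits} need only these local properties, so they apply as they stand.

Our balls are cubes, and so $\hat h$ and $h^{\max}$ are the compositions with $\Pi$ of the corresponding functions for $\bar h$. Hence the proof of Lemma~\ref{value}(ii) applies in $\RR^{d'}$. It gives the same conclusion, with $\bar h\varrho$ in place of $h\rho$, when $\bar h\leq c+h_1$ with $h_1\in L^{q'}(Q')$ and the projected marginals have a density $\varrho\in L^q(Q')$.

In \eqref{energy} with $k=0$, the congestion term equals $\int_{Q'}\bar h^n\varrho^n$. By \eqref{bounds}, the assumption on the supports, and the local form of \eqref{stab}, the right-hand side is at most
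$$
C+C\|h^n\|_{L^{q'}(Q_{L'})}\leq C+C\|\varrho^n\|_{L^q(Q')}^{q-1}.
$$
So Lemma~\ref{compact} holds with $\varrho^n$ in place of $\rho^n$.

In Step 1 of the proof of Theorem~\ref{main}, the integrals against $\rho^n_0$ now have no tails. We thus obtain \eqref{chain}, with the congestion terms $\int_{Q'}\bar h^n\varrho^n$ and $\int_{Q'}\bar h\varrho^*$. Step 2 does not involve the dynamics and is carried out in $Q'$. Step 3 is unchanged, and so is the argument at $t=0$ in Step 4, where again there are no tails.
\end{proof}

In the two examples below, we take $p=2$, $R=\infty$, $f(\rho)=\rho^{q-1}$, a terminal cost satisfying {\bf(H1)}, a compactly supported initial density in $L^q$, and
$$
\ell(t,a,x,\mu)=\frac12\sum_la_l^2+\int_{\RR^d}\psi(x,y)\dd\mu(y).
$$
The kernel $\psi$ is any bounded continuous function. It need be neither symmetric nor positive definite.

\subsection{Example 1: control of the acceleration}
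Let $d=2r$, $\dot{\mathrm x}_1=\alpha$, and $\dot{\mathrm x}_2=\mathrm x_1$. The control sets {\bf(S1)} are available. Theorem~\ref{main} covers congestion in phase space, as in the running cost of \cite{GPM}. Theorem~\ref{partial}, with $\Pi x=\mathrm x_2$, covers congestion in physical space. In both cases the relevant densities converge strongly in $L^q$ along subsequences.

\subsection{Example 2: unicycles}
Let $d=3$, $r=2$, and
$$
\dot x_1=\alpha_1\cos x_3,\qquad\dot x_2=\alpha_1\sin x_3,\qquad\dot x_3=\alpha_2.
$$
The $2\times2$ minors of $B$ are $0$, $\cos x_3$, and $\sin x_3$, and each of them vanishes somewhere. This system is therefore outside the scope of \cite{GS,GSZ}, even when $f\equiv0$. With the control sets {\bf(S2)}, Theorem~\ref{main} applies, and so does Theorem~\ref{partial} with $\Pi x=(x_1,x_2)$.

\section*{Appendix I}

\begin{proof}[Proof of Lemma~\ref{value}]
We use the Hardy--Littlewood theorem: the maximal operator is bounded on $L^{q'}(\RR^d)$, since $q'>1$. In particular, $h^{\max}\in L^{q'}_\loc(Q)$.

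(i) Fix $t$. For each $\alpha\in\D$, \eqref{change} shows that $\T_\alpha h^{\max}(t,x)<\infty$ for a.e.\ $x$. For such $x$,
$$
v(t,x)\leq\CC_t(\gamma^{t,x,\alpha})\leq(J_\alpha+\T_\alpha\hat h)(t,x).
$$
Hence $v(t,\cdot)\leq w(t,\cdot)$ a.e.

For the converse, let $\alpha\in\U$, and let $\alpha_j\in\D$ converge to $\alpha$ in $L^p$. The corresponding trajectories converge uniformly. By {\bf(H1)} and Vitali's theorem, $J_{\alpha_j}(t,\cdot)\to J_\alpha(t,\cdot)$ pointwise, with locally uniform bounds. This proves the assertion for $h=0$.

In general, $\T_{\alpha_j}\hat h(t,\cdot)\to\T_\alpha\hat h(t,\cdot)$ in $L^1_\loc$. This is clear for continuous $h$, and it extends by density thanks to \eqref{change}, because the constants $\kappa_{\alpha_j}$ are bounded. Consequently, for every $\alpha\in\U$,
\begin{equation}\label{wle}
w(t,y)\leq J_\alpha(t,y)+\T_\alpha\hat h(t,y)\quad\text{for a.e. }y.
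\end{equation}

The exceptional set depends on $\alpha$, and we get around this by averaging, as in \cite{AF,CMS}. Let $x$ be such that $\fint_{\Bl(x,\delta)}w(t,y)\dd y\to w(t,x)$. This holds for a.e.\ $x$, since $w(t,\cdot)\in L^1_\loc$. Let $\gamma(t)=x$ with $\CC_t(\gamma)<\infty$, let $\alpha\in\U$ generate $\gamma$ on $[t,T]$, and put $\kappa=\kappa_\alpha$. For a.e.\ $s\in(t,T)$, the number $\hat h(s,\gamma(s))$ is finite, and \eqref{change} gives
$$
\fint_{\Bl(x,\delta)}\big|\hat h(s,\gamma^{t,y,\alpha}(s))-\hat h(s,\gamma(s))\big|\dd y\leq\kappa^{2d}\fint_{\Bl(\gamma(s),\kappa\delta)}\big|h(s,z)-\hat h(s,\gamma(s))\big|\dd z.
$$
The right-hand side tends to zero with $\delta$. For $\kappa\delta\leq1$, it is bounded by $2\kappa^{2d}h^{\max}(s,\gamma(s))$, which is integrable in $s$. We average \eqref{wle} over $\Bl(x,\delta)$ and let $\delta\downarrow0$. Dominated convergence and the continuity of $J_\alpha$ give $w(t,x)\leq(J_\alpha+\T_\alpha\hat h)(t,x)$. Taking the infimum over $\alpha$ and then over $\gamma$, we get $w(t,x)\leq v(t,x)$.

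(ii) By Fubini's theorem,
$$
\int_\Gamma\int_0^Th^{\max}(s,\gamma(s))\dd s\dd\xi(\gamma)=\int_Qh^{\max}\rho\leq cT+\|h_1^{\max}\|_{L^{q'}(Q)}\|\rho\|_{L^q(Q)}<\infty.
$$
Likewise, since $\hat h=h$ a.e., the $\xi$-integral of $\int_t^T\hat h(s,\gamma(s))\dd s$ equals $\int_t^T\int h\rho$, which is finite. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lsc}]
We begin with the last assertion. We may assume that $Z^n_{k_n}$ has a finite limit. Let $\gamma^n$ be the curves, and let $\tau_n(s)=t_j$ for $s\in[t_j,t_{j+1})$. Let $\alpha^n$ be equal to $a_j$ on this interval if $j\geq k_n$, and to zero otherwise. By coercivity, $\alpha^n\rightharpoonup\alpha$ in $L^p$ along a subsequence, and $\alpha\in\U$ because $R_n\to R$. Summing \eqref{step}, we get, for $j\geq k_n$,
$$
\gamma^n(t_j)-\gamma^n(t_{k_n})=\int_{t_{k_n}}^{t_j}\big[A(\tau_n,\gamma^n(\tau_n))+B(\tau_n,\gamma^n(\tau_n))\alpha^n\big]\dd s+O(\Delta x/\Delta t).
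$$
In the limit, $(\gamma,\alpha)$ satisfies \eqref{dyn} on $[t,T]$.

Set
$$
\ell^n(s,a)=\ell\big(\tau_n(s),a,\gamma^n(\tau_n(s)),m^n(\tau_n(s))\big),\qquad\ell^\infty(s,a)=\ell(s,a,\gamma(s),m(s)).
$$
The measures $m^n(s)$ and $m(s)$ lie in a compact subset of $\PP_1(\RR^d)$. Hence $\ell^n\to\ell^\infty$ uniformly for bounded $a$, and so uniformly for $|a|\leq N_n$, if $N_n\to\infty$ slowly enough.

Let $\tilde\alpha^n=\alpha^n\mathbf 1_{\{|\alpha^n|\leq N_n\}}$. It differs from $\alpha^n$ on a set of measure $O(N_n^{-p})$, and so $\tilde\alpha^n\rightharpoonup\alpha$ in $L^p$. Since $\ell\geq0$ and $\ell^\infty(\cdot,0)$ is bounded,
$$
\int_{t_{k_n}}^T\ell^n(s,\alpha^n(s))\dd s\geq\int_t^T\ell^\infty(s,\tilde\alpha^n(s))\dd s-o(1).
$$
The integral on the right is a convex and continuous functional of $\tilde\alpha^n\in L^p$, hence a weakly lower semicontinuous one. As $g$ is continuous, $\liminf_nZ^n_{k_n}$ is at least the cost of $(\gamma,\alpha)$, and therefore at least $\J_t[m](\gamma)$.

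The same argument, with $\tau_n(s)=s$ and $m^n=m$, applies to solutions $(\gamma^n,\alpha^n)$ of \eqref{dyn} on $[t,T]$ with $\gamma^n\to\gamma$. It gives lower semicontinuity and, for $\gamma^n=\gamma$, the attainment of the infimum.
\end{proof}

\section*{Appendix II}

\begin{proof}[Proof of Theorem~\ref{unique}]
We use the argument of Lasry and Lions \cite{LL}. Let $\xi^1$ and $\xi^2$ be equilibria, with associated $m^i$, $\rho^i$, $h^i$, and $v^i$, and set $\CC^i=\CC_0[m^i,h^i]$. By \eqref{bounds} and \eqref{stab},
$$
\int_\Gamma\CC^i\dd\xi^i=\int_{\RR^d}v^i(0,\cdot)\dd m_0<\infty.
$$
The coercivity of $\ell$ and Gr\"onwall's lemma then give $\int_\Gamma\|\gamma\|_\infty^p\dd\xi^i<\infty$. The functionals $\J_0[m^1]$ and $\J_0[m^2]$ differ only through the terms in $F$ and $g$, which do not involve the control and are bounded by $C(1+\|\gamma\|_\infty^p)$. Hence, by Lemma~\ref{value}(ii), each $\CC^i$ is integrable with respect to both measures.

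Since $\CC^i\geq v^i(0,e_0(\cdot))$, we have $\int\CC^i\dd\xi^i\leq\int\CC^i\dd\xi^j$ for $i\neq j$. Adding these two inequalities and using Lemma~\ref{value}(ii), we get
\begin{multline*}
0\geq\int_Q(h^1-h^2)(\rho^1-\rho^2)+\int_{\RR^d}\big(g(x,m^1(T))-g(x,m^2(T))\big)\dd(m^1(T)-m^2(T))(x)\\
+\int_0^T\!\!\int_{\RR^d}\big(F(t,x,m^1(t))-F(t,x,m^2(t))\big)\dd(m^1(t)-m^2(t))(x)\dd t.
\end{multline*}
The three terms are nonnegative by {\bf(H5)}, so they all vanish. As $f$ is strictly increasing, $\rho^1=\rho^2$ a.e. By continuity in time, $m^1=m^2$, and hence $v^1=v^2$.
\end{proof}

\end{document}
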